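\documentclass{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\uV}{\underline V}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\Large\bf An Isaacs equation for two opponent masses\\ with congestion, diffusion and Sobolev controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

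\begin{abstract}
We study a finite-horizon zero-sum game between two masses whose densities solve $m_t+\div(\beta f(m))=\sigma\Delta m$, where $f$ is Lipschitz, $f(0)=0$ and $0\le\sigma\le1$. The controls $\beta$ are bounded in $L^\infty$, their gradients in $L^p$ for some $1<p<\infty$, and their divergences in $W^{1,\infty}$. The costs are bounded and uniformly continuous in the state. Taking convex entropies as test functions, we prove a comparison principle for the Isaacs equation on any $L^1$-compact set of uniformly bounded densities. If the set is invariant, the lower and upper values are the unique viscosity solutions of their equations, and every pair of bounded integrable densities belongs to such a set. This contains the comparison theorem of Bagagiolo, Capuani and Marzufero, which concerns $f(m)=m$, $\sigma=0$ and $H^1$-compact sets, and it covers the parabolic case that they left open. On sets invariant for all $\sigma$, the values converge uniformly as $\sigma\to0$. For Lipschitz costs and $BV$ densities the error is $O(|\log\sigma|^{-p})$, and an example attains this order in every dimension $d\ge2$.
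\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} Primary: 49N70; Secondary: 49L25; 35R15; 35L65; 35Q49.

\section{Introduction}

In \cite{BCM}, following their work \cite{BCM0} on a single player facing a mass, Bagagiolo, Capuani and Marzufero consider a zero-sum game between two populations $X$ and $Y$. Each population steers its density by choosing the velocity field of a linear continuity equation. Their main result is a comparison principle for the Isaacs equation, which characterizes the values of the game. It holds on an invariant set of densities which is compact in $H^1$ and bounded in $W^{1,\infty}$. Two questions are left open in \cite[Section 5]{BCM}: the analysis of the Isaacs equation when the masses diffuse, and its limit as the diffusion vanishes.

Here we drop every differentiability requirement on the densities, and we allow the dynamics
\begin{equation}\label{eq:intro}
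m^i_t+\div\big(\beta^if^i(m^i)\big)=\sigma^i\Delta m^i\quad\text{in }\R^d,\qquad i\in\{X,Y\}.
\end{equation}
The flux $f^i$ is Lipschitz and vanishes at $0$, and $\sigma^i\in[0,1]$. For example, $f^i(r)=r(1-r)^+$ for $r\ge0$ describes a crowd which slows down where it is dense, and in which shocks may form when $\sigma^i=0$. On the controls we only impose uniform bounds for $\|\beta^i\|_{L^\infty}$, $\|\nabla\beta^i\|_{L^p}$ and $\|\div\beta^i\|_{W^{1,\infty}}$, where $1<p<\infty$. The controls of \cite{BCM} satisfy these bounds with $p=2$.

Writing $z=(m^X,m^Y)$, the population $X$ minimizes and the population $Y$ maximizes
$$
J=\int_t^T\ell(z(s),s,\beta^X(s),\beta^Y(s))\,ds+\psi(z(T)).
$$
The formal Isaacs equation for the lower value is
\begin{multline}\label{eq:HJI}
-V_t+\sum_{i\in\{X,Y\}}\sigma^i\langle\nabla D_iV,\nabla m^i\rangle\\
+\inf_b\sup_a\Big\{\langle D_XV,\div(af^X(m^X))\rangle+\langle D_YV,\div(bf^Y(m^Y))\rangle-\ell(z,t,a,b)\Big\}=0,
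\end{multline}
where $\langle\cdot,\cdot\rangle$ is the product of $L^2(\R^d)$ and $D_i$ is the differential in $m^i$.

Our main result, Theorem \ref{thm:comparison}, is a comparison principle between semicontinuous sub- and supersolutions of \eqref{eq:HJI} on any $L^1$-compact set of uniformly bounded densities, for bounded costs which are uniformly continuous in the state. When the set is invariant, the lower value is a solution (Theorem \ref{thm:existence}), and hence the only one with final datum $\psi$. Every pair of bounded integrable densities lies in such a set, which can be chosen independently of the viscosities (Proposition \ref{prop:invariant}). The comparison theorem of \cite{BCM} is a special case (Remark \ref{rem:contains}). The passage to $L^1$ matters already for their model: if $d\ge2$, the bounds imposed on the controls in \cite{BCM} do not by themselves preserve any Lipschitz bound on a nonconstant density (Remark \ref{rem:lip}).

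We also prove that, on a common invariant set, the solutions of \eqref{eq:HJI} converge uniformly to the inviscid one as the viscosities vanish. For Lipschitz costs and $BV$ densities the rate is $|\log\sigma|^{-p}$ (Theorem \ref{thm:vanishing}), and under our hypotheses it cannot be improved when $d\ge2$ (Proposition \ref{prop:sharp}). This answers both questions of \cite[Section 5]{BCM}, for the notion of solution described next. We retain compactness of the domain, in $L^1$, and we do not treat $p=1$.

The first difficulty is that the products in \eqref{eq:HJI} are meaningless at a discontinuous density, and the chain rule fails across shocks. We therefore test subsolutions with functionals $\int\eta(x,m(x))\,dx$, where $\eta$ is convex in $m$, and supersolutions with their opposites. After an integration by parts the transport terms contain no derivative of $m$, and the entropy lost in a shock has the sign required by dynamic programming. The second difficulty is that the squared $L^2$ distance, which is the penalization in \cite{BCM}, is not controlled along a nonlinear conservation law. We replace it with a smooth version of Kruzhkov's functional \cite{Kr},
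$$
\iint K(x-y)|m(x)-n(y)|\,dx\,dy,
$$
which is an admissible test function in each of its two arguments. Thus the space variable is doubled inside the doubling of the state variable.

Viscosity solutions in infinite dimension originate in \cite{CL1}. Restricting the test functions so that an unbounded term has a sign is a classical device \cite{CL4,Is,Ta}; see \cite{KSS} for games, and \cite{GSS} for a definition in which the test function forces regularity of the contact point. The Hilbert approach of \cite{BCM0,BCM} has recently been extended to state-constrained control in \cite{BR}, for the linear first order equation, with controls bounded in $W^{3,\infty}$ and again on $H^1$-compact sets. Games and nonconvex equations on the Wasserstein space are treated in \cite{CP,MB,DJS}, with costs which are continuous in weak metrics. This excludes costs such as $\int m^Xm^Y$, which are allowed here. A functional Hamilton-Jacobi equation for a different control problem with conservation laws is derived in \cite{LLO}.

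Equation \eqref{eq:intro} with a Sobolev field was studied by Ben Belgacem and Jabin \cite{BJ1,BJ2}. From them we take the use of a kernel $K$ spread over many scales and the reduction to a quadratic commutator. We estimate the commutator by the heat semigroup interpolation of Ambrosio and Trevisan \cite{AT}; the heat flow is also used for quantitative estimates on linear transport in \cite{BCDJ}. For linear transport, logarithmic regularity and logarithmic vanishing diffusion rates are known from \cite{BN1,BN2,MS,HS}. We prove in full the estimate for two different densities that the Isaacs equation requires.

Section \ref{sec:mass} contains the estimates on a single mass and the invariant sets. Section \ref{sec:game} introduces the game and proves existence and comparison. Section \ref{sec:vanishing} deals with the vanishing viscosity limit, and Section \ref{sec:example} gives the example on its rate.

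\section{On the mass distribution: entropies and estimates}\label{sec:mass}

Fix $d\ge1$, $1<p<\infty$ and $T,L,M>0$, and write $\|\cdot\|_r$ for the norm of $L^r(\R^d)$. The sets of densities
$$
Z_R=\{m\in L^1(\R^d):0\le m\le R,\ \|m\|_1\le R\},\qquad R>0,
$$
always carry the $L^1$ distance. We consider
\begin{equation}\label{eq:state}
m_s+\div(\beta(s)f(m))=\sigma\Delta m\quad\text{in }\R^d\times\,]t,T[,\qquad m(t)=\bar m\in Z_R,
\end{equation}
under the following hypotheses.
\begin{itemize}
\item[(H1)] $f:\R\to\R$ is $L$-Lipschitz, $f(0)=0$, and $\sigma\in[0,1]$.
\item[(H2)] The control $\beta$ is a measurable map from $[t,T]$ to the set
$$
\cV=\{b:\R^d\to\R^d:\ \|b\|_\infty\le M,\ \|\nabla b\|_p\le M,\ \|\div b\|_\infty\le M,\ \|\nabla\div b\|_\infty\le M\},
$$
endowed with the topology of $L^1_{\rm loc}$.
\end{itemize}
Constants $C$ depend only on $d,p,T,L,M,R$. Constants $C_N$ may also depend on the parameter $N$ introduced below.

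\subsection{Entropies}

\begin{definition}
An \emph{entropy} is a function $\eta=\eta(x,r)\in C^\infty(\R^d\times\R)$ such that $\eta(\cdot,0)=0$, $\eta_r(\cdot,0)\in H^1(\R^d)$, $\eta_r$ and each of its derivatives are bounded, and $\eta_{rr}$ has a positive infimum on $\R^d\times I$ for every bounded interval $I$.
\end{definition}

Given an entropy, let $q(x,r)=\int_0^r\eta_r(x,\xi)f'(\xi)\,d\xi$. For $m\in Z_R$ and $b\in\cV$ we set
\begin{align*}
E(m,\eta)&=\int\eta(x,m)\,dx,\\
F(m,b,\eta)&=\int\Big(b\cdot(\nabla_xq)(x,m)+\big(q(x,m)-f(m)\eta_r(x,m)\big)\div b\Big)dx,\\
S(m,\eta)&=\int\eta_{rr}(x,m)|\nabla m|^2dx-\int(\Delta_x\eta)(x,m)\,dx,
\end{align*}
with $S(m,\eta)=+\infty$ if $m\notin H^1(\R^d)$. We agree that $\sigma S=0$ when $\sigma=0$. The functional $E(\cdot,\eta)$ is of class $C^1$ on $L^2(\R^d)$. Its differential is $\eta_r(\cdot,m)$, which belongs to $H^1$ whenever $m$ does.

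\begin{lemma}\label{lem:basic}
Let $\eta$ be an entropy.
\begin{itemize}
\item[(i)] $E(\cdot,\eta)$ and $F(\cdot,b,\eta)$ are bounded and Lipschitz on $Z_R$, uniformly in $b\in\cV$, and $F(m,\cdot,\eta)$ is continuous on $\cV$. Moreover, $S(\cdot,\eta)$ is bounded below and lower semicontinuous on $Z_R$.
\item[(ii)] If $m\in Z_R\cap H^1$, then
$$
F(m,b,\eta)=-\langle\eta_r(\cdot,m),\div(bf(m))\rangle,\qquad S(m,\eta)=\langle\nabla[\eta_r(\cdot,m)],\nabla m\rangle.
$$
\end{itemize}
\end{lemma}

\begin{proof}
The functions $\eta$, $\Delta_x\eta$, $q$, $\nabla_xq$ and $f\eta_r$ vanish at $r=0$ and are Lipschitz in $r\in[0,R]$, uniformly in $x$. If $b_k\to b$ in $\cV$, then $b_k$ and $\div b_k$ converge weakly$^*$ in $L^\infty$. This proves (i), except for the semicontinuity of the first integral in $S$. Let $m_k\to m$ in $Z_R$ with those integrals bounded. Along a subsequence, $m_k\to m$ a.e.\ and weakly in $H^1$. Hence $\sqrt{\eta_{rr}(\cdot,m_k)}\nabla m_k$ converges weakly in $L^2$ to $\sqrt{\eta_{rr}(\cdot,m)}\nabla m$, and semicontinuity follows.

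For (ii), the fields $b\,q(\cdot,m)$ and $(\nabla_x\eta)(\cdot,m)$ are integrable, and so are their divergences
$$
q\div b+b\cdot\nabla_xq+\eta_r\,b\cdot\nabla f(m),\qquad \Delta_x\eta+\nabla_x\eta_r\cdot\nabla m.
$$
Both divergences therefore have zero integral, which gives the two identities.
\end{proof}

\subsection{Doubling the space variable}

Let $P_s=e^{s\Delta}$ be the heat semigroup and $h_s$ its kernel. For real $N\ge1$ we define
$$
K_N=\frac{p+1}{N^{p+1}}\int_0^Nj^p\,h_{e^{-j}}\,dj,\qquad
\Phi_N(m,n)=\iint K_N(x-y)|m(x)-n(y)|\,dx\,dy.
$$
The kernel $K_N$ is a positive even Schwartz function, and
\begin{equation}\label{eq:kernel}
\int K_N=1,\qquad\int|x|K_N(x)\,dx\le CN^{-p-1},\qquad\|\Delta K_N\|_1\le Ce^N.
\end{equation}
By the triangle inequality,
\begin{equation}\label{eq:triangle}
\big|\Phi_N(m,n)-\|m-n\|_1\big|\le\Phi_N(n,n),\qquad\|n-K_N*n\|_1\le\Phi_N(n,n).
\end{equation}
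By \eqref{eq:kernel} and the continuity of translations, $\Phi_N(n,n)\to0$ as $N\to\infty$, uniformly on compact subsets of $L^1$.

\begin{lemma}\label{lem:commutator}
Let $b\in\cV$ and let $u,v:\R^d\to[0,1]$ be integrable. Then
\begin{multline*}
\left|\iint\nabla K_N(x-y)\cdot(b(x)-b(y))\,|u(x)-v(y)|^2dx\,dy\right|\\
\le C\iint K_N(x-y)|u(x)-v(y)|^2dx\,dy+CN^{-p}(1+\|v\|_1).
\end{multline*}
\end{lemma}

\begin{proof}
Both sides are continuous under $L^1$ convergence of $u,v$, so we may take $u,v\in C_c^\infty$. Put $c=\div b$ and
$$
\Sigma_s=\iint h_s(x-y)|u(x)-v(y)|^2,\qquad
\mathcal C_s=\iint\nabla h_s(x-y)\cdot(b(x)-b(y))|u(x)-v(y)|^2.
$$

\emph{Step 1: a single scale.} Expanding the square gives
$$
\mathcal C_s=-\int(u^2+v^2)P_sc-2\int\big(u\,b\cdot\nabla P_sv+v\,b\cdot\nabla P_su\big).
$$
For $0\le r\le s$ let $U=P_ru$, $W=P_{s-r}v$ and $\Lambda(r)=\int U\,b\cdot\nabla W$. The last integral above equals $\Lambda(0)-\Lambda(s)-\int c\,vP_su$. Integrating by parts,
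\begin{align*}
\Lambda'(r)&=\int\big(\Delta U\,b\cdot\nabla W+\Delta W\,b\cdot\nabla U+c\,U\Delta W\big)\\
&=-\int(\nabla b+\nabla b^{\mathsf T})\nabla U\cdot\nabla W-\int U\,\nabla c\cdot\nabla W.
\end{align*}
We also have
$$
-\int(u^2+v^2)P_sc+2\int c\,vP_su
=-\iint h_s(x-y)\Big(c(y)|u(x)-v(y)|^2+(c(x)-c(y))v(y)^2\Big).
$$
Since $0\le U\le1$ and $\|\nabla W\|_1\le C(s-r)^{-1/2}\|v\|_1$, it follows that
\begin{equation}\label{eq:onescale}
|\mathcal C_s|\le M\Sigma_s+C\sqrt s\,\|v\|_1+4I_s,\qquad
I_s:=\int_0^s\!\!\int|\nabla b|\,|\nabla P_ru|\,|\nabla P_{s-r}v|\,dx\,dr.
\end{equation}

\emph{Step 2: a square function.} Let $g_\tau w=(\int_0^\tau|\nabla P_rw|^2dr)^{1/2}$ and $\nu=2p/(p-1)>2$. We claim that
\begin{equation}\label{eq:square}
\|g_\tau u\|_\nu^\nu+\|g_\tau v\|_\nu^\nu\le C\Sigma_\tau\qquad\text{for all }\tau>0.
\end{equation}
By symmetry it suffices to consider $u$. The variance of $u$ under $h_\tau(x-y)dx$ is at most its mean square distance from the constant $v(y)$. Integrating in $y$, we get
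$$
D:=\|u\|_2^2-\|P_\tau u\|_2^2\le\Sigma_\tau.
$$
Plancherel's theorem gives $\|u-P_\tau u\|_2^2\le D$ and
$\|g_\tau P_\tau u\|_2^2=\frac12(\|P_\tau u\|_2^2-\|P_{2\tau}u\|_2^2)\le D$.
Pointwise, $|u-P_\tau u|\le1$ and $(g_\tau P_\tau u)^2\le C\int_0^\tau(\tau+r)^{-1}dr\le C$. Hence
$$
\|u-P_\tau u\|_\nu^\nu+\|g_\tau P_\tau u\|_\nu^\nu\le CD.
$$
Now $g_\tau u\le g_\infty(u-P_\tau u)+g_\tau P_\tau u$. The claim follows from the Littlewood-Paley inequality $\|g_\infty w\|_\nu\le C\|w\|_\nu$, valid for $1<\nu<\infty$ \cite[Chapter I]{St}.

\emph{Step 3: summing the scales.} Hilbert's inequality states that the kernel $1/(r+r')$ defines an operator of norm $\pi$ on $L^2(0,\infty)$. We apply it at each $x$, and then use H\"older's inequality and \eqref{eq:square}:
$$
\int_0^\tau I_s\frac{ds}s
\le\int|\nabla b|\int_0^\tau\!\!\int_0^\tau\frac{|\nabla P_ru|\,|\nabla P_{r'}v|}{r+r'}\,dr\,dr'\,dx
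\le\pi\int|\nabla b|\,g_\tau u\,g_\tau v\le C\Sigma_\tau^{1-1/p}.
$$
Taking $\tau=e^{-k}$ and writing $j^p=\int_0^jpk^{p-1}dk$, we obtain
$$
\int_0^Nj^pI_{e^{-j}}\,dj\le C\int_0^N\big(k^p\Sigma_{e^{-k}}\big)^{1-1/p}dk
\le C\int_0^Nk^p\Sigma_{e^{-k}}\,dk+CN.
$$
To conclude, put $s=e^{-j}$ in \eqref{eq:onescale} and integrate against $(p+1)N^{-p-1}j^p\,dj$ over $[0,N]$.
\end{proof}

We now turn $\Phi_N$ into a test function. For $\delta>0$ let $\theta(r)=\sqrt{r^2+\delta^2}-\delta$ and
$$
\Phi_{N,\delta}(m,n)=\iint K_N(x-y)\theta(m(x)-n(y))\,dx\,dy,\qquad\kappa_\delta(m)=\int\min\{\delta,m\}\,dx.
$$
Since $0\le|r|-\theta(r)\le\min\{\delta,|r|\}$, we have
\begin{equation}\label{eq:delta}
0\le\Phi_N(m,n)-\Phi_{N,\delta}(m,n)\le\kappa_\delta(m)+\kappa_\delta(n).
\end{equation}
The functionals $\kappa_\delta$ are $1$-Lipschitz and tend to $0$ pointwise as $\delta\to0$, hence uniformly on compact subsets of $Z_R$. For $n\in Z_R$ the function
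$$
\eta[n](x,r)=\int K_N(x-y)\big(\theta(r-n(y))-\theta(n(y))\big)dy
$$
is an entropy, and
\begin{equation}\label{eq:partial}
\Phi_{N,\delta}(m,n)=E(m,\eta[n])+\int\theta(n)=E(n,\eta[m])+\int\theta(m).
\end{equation}

\begin{lemma}\label{lem:doubling}
Let $m,n\in Z_R$ and $b\in\cV$. Then:
\begin{itemize}
\item[(i)] $F(m,b,\eta[n])+F(n,b,\eta[m])\le C\big(\Phi_N(m,n)+N^{-p}\big)+C_N\big(\kappa_\delta(m)+\kappa_\delta(n)\big)$;
\item[(ii)] $S(m,\eta[n])+S(n,\eta[m])\ge0$ and $S(m,\eta[n])\ge-Ce^N$;
\item[(iii)] for fixed $N$ and $\delta$, the map $(m,n)\mapsto F(m,b,\eta[n])$ is Lipschitz on $Z_R\times Z_R$, uniformly in $b$.
\end{itemize}
\end{lemma}

\begin{proof}
In double integrals we write $K=K_N(x-y)$, $\nabla K=(\nabla K_N)(x-y)$, $m=m(x)$ and $n=n(y)$. Let $c=\div b$ and $Q_\delta(r,k)=\int_k^r\theta'(\xi-k)f'(\xi)\,d\xi$. The function $q$ associated with $\eta[n]$ is
$$
q(x,r)=\int K_N(x-y)Q_\delta(r,n(y))\,dy-w(x),\qquad w=K_N*Q_\delta(0,n)\in W^{1,1}(\R^d).
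$$
The term $w$ does not contribute to $F$, because $\int\div(bw)=0$. Exchanging the roles of the variables for the second formula, we get
\begin{align*}
F(m,b,\eta[n])&=\iint\Big(\big(b(x)\cdot\nabla K+c(x)K\big)Q_\delta(m,n)-c(x)Kf(m)\theta'(m-n)\Big),\\
F(n,b,\eta[m])&=\iint\Big(\big(-b(y)\cdot\nabla K+c(y)K\big)Q_\delta(n,m)+c(y)Kf(n)\theta'(m-n)\Big).
\end{align*}
This proves (iii), as $Q_\delta(r,k)$ and $f(r)\theta'(r-k)$ are Lipschitz on $[0,R]^2$.

For $r,k\in[0,R]$ consider the symmetric function
$$
Q(r,k)=\operatorname{sgn}(r-k)(f(r)-f(k))=\int_0^Rf'(\xi)\,|\mathbf 1_{\{r>\xi\}}-\mathbf 1_{\{k>\xi\}}|^2d\xi.
$$
We have $|Q_\delta(r,k)-Q(r,k)|\le L\int_0^{|r-k|}(1-\theta')\le L\min\{\delta,|r-k|\}$. Thus, up to an error of size $C_N(\kappa_\delta(m)+\kappa_\delta(n))$, the left-hand side of (i) is
\begin{multline*}
\iint\nabla K\cdot(b(x)-b(y))Q(m,n)+\iint K(c(x)+c(y))Q(m,n)\\
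-\iint K\theta'(m-n)\Big(c(x)(f(m)-f(n))+(c(x)-c(y))f(n)\Big).
\end{multline*}
By \eqref{eq:kernel}, the last two integrals contribute at most $3LM\Phi_N(m,n)+CN^{-p-1}$. For the first one we apply Lemma \ref{lem:commutator} to $u=\mathbf 1_{\{m>\xi\}}$ and $v=\mathbf 1_{\{n>\xi\}}$, and integrate over $\xi\in\,]0,R[$. Since $\int_0^R|u(x)-v(y)|^2d\xi=|m(x)-n(y)|$ and $\int_0^R\|v\|_1d\xi\le R$, this proves (i).

The first inequality in (ii) is trivial unless $m,n\in H^1$. In that case the gradient of the function $x\mapsto\int K\theta'(m-n)\,dy$ is $\int K\theta''(m-n)(\nabla m(x)-\nabla n(y))\,dy$. By Lemma \ref{lem:basic}(ii) and symmetry,
$$
S(m,\eta[n])+S(n,\eta[m])=\iint K\theta''(m-n)|\nabla m(x)-\nabla n(y)|^2\ge0.
$$
The second inequality follows from $|\Delta_x\eta[n](x,r)|\le\|\Delta K_N\|_1|r|$.
\end{proof}

\subsection{The evolution of the mass}

If $\sigma>0$, a solution of \eqref{eq:state} is a distributional solution in $C^0([t,T],L^1\cap L^2)\cap L^2(t,T;H^1)$. If $\sigma=0$, it is an \emph{entropy solution}: a curve in $C^0([t,T],Z_{R'})$, for some $R'$, which starts from $\bar m$ and satisfies
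\begin{equation}\label{eq:entropy}
E(m(s_2),\eta)-E(m(s_1),\eta)\le\int_{s_1}^{s_2}\big(F(m(s),\beta(s),\eta)-\sigma S(m(s),\eta)\big)ds
\end{equation}
for all entropies $\eta$ and all $t\le s_1\le s_2\le T$. Taking $\eta=\pm\chi(x)r+\ep\theta(r)$ with $\chi\in C_c^\infty$, and letting $\ep\to0$, shows that an entropy solution is a distributional solution.

\begin{proposition}\label{prop:state}
Assume (H1) and (H2). Problem \eqref{eq:state} has a unique solution $m$. It is nonnegative, has constant mass, and satisfies \eqref{eq:entropy} and $\|m(s)\|_\infty\le e^{LM(s-t)}\|\bar m\|_\infty$.

Let $n$ be the solution with the same flux and control, viscosity $\sigma'\in[0,1]$ and datum $\bar n\in Z_R$. Set $e_N=N^{-p}$ if $\sigma=\sigma'$, and $e_N=N^{-p}+(\sigma+\sigma')e^N$ otherwise. Then, for $N\ge1$ and $s\in[t,T]$,
\begin{align}
\Phi_N(m(s),n(s))+e_N&\le e^{C(s-t)}\big(\Phi_N(\bar m,\bar n)+e_N\big),\label{eq:gronwall}\\
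\|m(s)-n(s)\|_1&\le C\|\bar m-\bar n\|_1&&\text{if }\sigma=\sigma',\label{eq:stability}\\
\|m(s)-n(s)\|_1&\le C\big(\Phi_N(\bar m,\bar m)+e_N\big)&&\text{if }\bar m=\bar n,\label{eq:viscosities}\\
\|m(s)-\bar m\|_1&\le C\big(\Phi_N(\bar m,\bar m)+N^{-p}\big)+C_N(s-t).\label{eq:time}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: positive viscosity.} The operator $\nabla P_r$ has norm at most $Cr^{-1/2}$ on $L^1$ and on $L^2$. Hence the contraction principle gives a unique solution in $C^0([t,T],L^1\cap L^2)$ of
$$
m(s)=P_{\sigma(s-t)}\bar m-\int_t^s\div P_{\sigma(s-r)}\big(\beta(r)f(m(r))\big)dr,
$$
and $\int m(s)$ is constant. The energy estimate for the heat equation gives $m\in L^2(t,T;H^1)$. Then $\div(\beta f(m))\in L^2(t,T;L^2)$, and so $m\in H^1_{\rm loc}(]t,T];L^2)$.

Let $k(s)=e^{LM(s-t)}\|\bar m\|_\infty$ and $w=(m-k)^+$. Since $k'+f(k)\div\beta\ge0$, testing the equation with $w$ yields
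$$
\frac12\frac d{ds}\|w\|_2^2+\sigma\|\nabla w\|_2^2\le\int(f(m)-f(k))\beta\cdot\nabla w\le LM\|w\|_2\|\nabla w\|_2.
$$
By Young's and Gronwall's inequalities, $w=0$. The same computation with $m^-$ gives $m\ge0$. The chain rule in $L^2$ and Lemma \ref{lem:basic}(ii) give \eqref{eq:entropy}, with equality.

\emph{Step 2: the estimates.} Let $m,n$ be any two solutions with values in some $Z_{R'}$. In this step the constants depend on $R'$. We claim that
\begin{equation}\label{eq:doubled}
\Phi_{N,\delta}(m(\tau),n(\tau))-\Phi_{N,\delta}(\bar m,\bar n)
\le\int_t^\tau\big(F(m,\beta,\eta[n])+F(n,\beta,\eta[m])+Ce_N\big)ds.
\end{equation}
If $\sigma=\sigma'>0$, this follows from the chain rule for $\Phi_{N,\delta}\in C^1(L^2\times L^2)$, from Lemma \ref{lem:basic}(ii) and from the first inequality in Lemma \ref{lem:doubling}(ii). In the other cases, take a partition $(\tau_k)$ of $[t,\tau]$ and change one argument of $\Phi_{N,\delta}$ at a time. By \eqref{eq:partial}, \eqref{eq:entropy} and the second inequality in Lemma \ref{lem:doubling}(ii), the increment over $[\tau_k,\tau_{k+1}]$ is at most
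$$
\int_{\tau_k}^{\tau_{k+1}}\Big(F\big(m(s),\beta(s),\eta[n(\tau_{k+1})]\big)+F\big(n(s),\beta(s),\eta[m(\tau_k)]\big)+C(\sigma+\sigma')e^N\Big)ds.
$$
We sum over $k$ and refine the partition, using Lemma \ref{lem:doubling}(iii). This proves \eqref{eq:doubled}.

Now insert Lemma \ref{lem:doubling}(i) in \eqref{eq:doubled} and let $\delta\to0$. Gronwall's lemma gives \eqref{eq:gronwall}. Letting $N\to\infty$ gives \eqref{eq:stability}, and in particular uniqueness for $\sigma=0$. Estimate \eqref{eq:viscosities} follows from \eqref{eq:triangle} and from \eqref{eq:gronwall} for the pairs $(m,n)$ and $(n,n)$. Finally, the equation gives $\|\partial_s(K_N*m)\|_1\le C_N$. Together with \eqref{eq:triangle} and with \eqref{eq:gronwall} for the pair $(m,m)$, this proves \eqref{eq:time}.

\emph{Step 3: zero viscosity.} The solutions of Step 1 take values in $Z_{R'}$ with $R'=Re^{LMT}$. By \eqref{eq:viscosities}, they form a Cauchy family in $C^0([t,T],Z_{R'})$ as $\sigma\to0$. The limit inherits their bounds and their mass. It satisfies \eqref{eq:entropy} with $\sigma=0$, because $E$ and $F$ are continuous and bounded, and $S$ is bounded below.
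\end{proof}

Uniqueness holds on every subinterval. Hence the evolution has the semigroup property, and $m(s)$ depends on the control only through its restriction to $[t,s]$.

\subsection{Compact invariant sets}

\begin{proposition}\label{prop:invariant}
Let $\cG\subset Z_R$ be nonempty and compact. There are sets $\cK(t)$, with $\cG\subset\cK(t)\subset Z_{Re^{LMT}}$, such that $\{(m,t):0\le t\le T,\ m\in\cK(t)\}$ is compact, and such that $\bar m\in\cK(t)$ implies $m(s)\in\cK(s)$ for all $s\in[t,T]$ and all $f,\sigma,\beta$ satisfying (H1) and (H2).
\end{proposition}

\begin{proof}
Take a smooth $\zeta:\R^d\to[0,1]$ which is $0$ for $|x|\le1$ and $1$ for $|x|\ge2$. Set $\zeta_N(x)=\zeta(x/N)$ and
$$
\Theta_N(m)=\Phi_N(m,m)+\int\zeta_Nm+\frac1N.
$$
Then $\varpi(N):=\sup_\cG\Theta_N\to0$ as $N\to\infty$. Testing \eqref{eq:state} with $1-\zeta_N$ and using the conservation of mass, we get $|\frac d{ds}\int\zeta_Nm|\le C/N$. With \eqref{eq:gronwall}, this gives a constant $C_0$ such that $\Theta_N(m(s))\le e^{C_0(s-t)}\Theta_N(\bar m)$ for all $N\ge1$ and $\bar m\in Z_{Re^{LMT}}$. Therefore the sets
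$$
\cK(t)=\big\{m:\ 0\le m\le Re^{LMt},\ \|m\|_1\le R,\ \Theta_N(m)\le e^{C_0t}\varpi(N)\text{ for all }N\ge1\big\}
$$
have the invariance property. They contain $\cG$, increase with $t$ and have closed graph.

Every $m\in\cK(T)$ is within distance $e^{C_0T}\varpi(N)$ of $(1-\zeta_N)(K_N*m)$. For fixed $N$, the latter functions are bounded in $W^{1,1}$ and supported in a fixed ball. By Rellich's theorem, $\cK(T)$ is totally bounded.
\end{proof}

\begin{remark}\label{rem:lip}
Let $d\ge2$, $f(r)=r$ and $\sigma=0$. The controls of \cite{BCM} belong to $W^{2,\infty}$, but uniform bounds are imposed only on $\|b\|_\infty$, $\|b\|_{H^1}$ and $\|\div b\|_{W^{1,\infty}}$. These do not give a uniform Lipschitz bound on the evolutions of a nonconstant Lipschitz density $\bar m$. Indeed, let $\bar m$ be differentiable at $x_0$, with $\xi=\nabla\bar m(x_0)\ne0$. Choose a symmetric trace-free matrix $A$ with $A\xi=-\xi$, and a divergence-free $w\in C_c^\infty$ with $w(x)=Ax$ near $0$. For any $\lambda>0$, the field $\lambda r\,w((x-x_0)/r)$ satisfies the three bounds when $r$ is small, and it produces $\nabla m(x_0,s)=e^{\lambda(s-t)}\xi$. Thus, for $d\ge2$, the domain of \cite{BCM} contains nonzero densities at times $t<T$ only if the controls are further restricted, for instance as in \cite{BR}. Proposition \ref{prop:invariant} needs no such restriction.
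\end{remark}

\section{The differential game}\label{sec:game}

Let $(f^X,\sigma^X)$ and $(f^Y,\sigma^Y)$ satisfy (H1). For $z=(m^X,m^Y)$ we put $\|z\|=\|m^X\|_1+\|m^Y\|_1$. We assume the following.
\begin{itemize}
\item[(H3)] The control sets $\tilde\cA$ and $\tilde\cB$ are nonempty subsets of $\cV$. Each carries a separable metric whose convergence implies convergence in $L^1_{\rm loc}$.
\item[(H4)] $\cM\subset Z_R\times Z_R\times[0,T]$ is nonempty and compact, and $\cM(T)=\{z:(z,T)\in\cM\}$. The costs $\ell:\cM\times\tilde\cA\times\tilde\cB\to\R$ and $\psi:\cM(T)\to\R$ are bounded and continuous. For a nondecreasing modulus $\omega$ and all $a,b$,
$$
|\ell(z,t,a,b)-\ell(z',t',a,b)|\le\omega(\|z-z'\|+|t-t'|),\qquad|\psi(z)-\psi(z')|\le\omega(\|z-z'\|).
$$
\end{itemize}
Let $\cA(t)$ and $\cB(t)$ be the sets of measurable maps from $[t,T]$ to $\tilde\cA$ and to $\tilde\cB$. Given $(z,t)\in\cM$, $\alpha\in\cA(t)$ and $\beta\in\cB(t)$, we denote by $z(s)$ the pair of solutions of \eqref{eq:state} starting from $z$ at time $t$, with data $(f^X,\sigma^X,\alpha)$ and $(f^Y,\sigma^Y,\beta)$. We call $\cM$ \emph{invariant} if $(z(s),s)\in\cM$ for all such choices and all $s\in[t,T]$. By Proposition \ref{prop:invariant}, the compact set
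\begin{equation}\label{eq:domain}
\{(m^X,m^Y,t):\ 0\le t\le T,\ m^X,m^Y\in\cK(t)\}
\end{equation}
contains $\cG\times\cG\times[0,T]$ and is invariant for all viscosities at once.

A map $\gamma:\cB(t)\to\cA(t)$ is a non-anticipating strategy \cite{EK} if, for every $\tau$, controls which agree a.e.\ on $[t,\tau]$ have images which agree a.e.\ on $[t,\tau]$. Let $\Gamma(t)$ be the set of these strategies, and $\Gamma'(t)$ the analogous set of maps $\cA(t)\to\cB(t)$. On an invariant set we define
$$
J(z,t,\alpha,\beta)=\int_t^T\ell(z(s),s,\alpha(s),\beta(s))\,ds+\psi(z(T))
$$
and the lower and upper values
$$
\uV(z,t)=\inf_{\gamma\in\Gamma(t)}\sup_{\beta\in\cB(t)}J(z,t,\gamma[\beta],\beta),\qquad
\overline V(z,t)=\sup_{\gamma'\in\Gamma'(t)}\inf_{\alpha\in\cA(t)}J(z,t,\alpha,\gamma'[\alpha]).
$$

\subsection{Dynamic programming and continuity of the value}

\begin{proposition}\label{prop:dpp}
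Assume (H1), (H3) and (H4), and let $\cM$ be invariant. Then $\uV$ is continuous on $\cM$. For $(z,t)\in\cM$ and $\tau\in[t,T]$,
\begin{equation}\label{eq:dpp}
\uV(z,t)=\inf_{\gamma\in\Gamma(t)}\sup_{\beta\in\cB(t)}\left\{\int_t^\tau\ell(z(s),s,\gamma[\beta](s),\beta(s))\,ds+\uV(z(\tau),\tau)\right\}.
\end{equation}
\end{proposition}

\begin{proof}
We follow the classical argument \cite{ES}. Call $W$ the right-hand side, and fix $\ep>0$ and $\gamma\in\Gamma(t)$. For each $(z',\tau)\in\cM$ choose an $\ep$-optimal $\gamma_{z'}\in\Gamma(\tau)$. Playing $\gamma[\beta]$ until $\tau$, and $\gamma_{z(\tau)}[\beta|_{[\tau,T]}]$ afterwards, is a non-anticipating strategy. Its cost exceeds the expression in braces by at most $\ep$. Hence $\uV(z,t)\le W+\ep$.

Conversely, fix also $\beta$. For $\beta'\in\cB(\tau)$, let $\beta\oplus\beta'$ be equal to $\beta$ before $\tau$ and to $\beta'$ afterwards. The map $\beta'\mapsto\gamma[\beta\oplus\beta']|_{[\tau,T]}$ belongs to $\Gamma(\tau)$. So some $\beta'$ makes the cost after $\tau$ at least $\uV(z(\tau),\tau)-\ep$, without changing the play before $\tau$. Hence $\uV(z,t)\ge W-\ep$.

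By \eqref{eq:stability}, $|\uV(z,t)-\uV(z',t)|\le(T+1)\omega(C\|z-z'\|)$. If $(z,t),(z',t')\in\cM$ and $t\le t'$, then \eqref{eq:dpp} gives
$$
|\uV(z,t)-\uV(z',t')|\le(t'-t)\sup|\ell|+(T+1)\,\omega\Big(C\|z-z'\|+C\sup_{\alpha,\beta}\|z(t')-z\|\Big).
$$
By \eqref{eq:time}, the last supremum tends to $0$ with $t'-t$, uniformly on $\cM$.
\end{proof}

\subsection{The Isaacs equation: existence and comparison}

For a pair of entropies $\eta=(\eta^X,\eta^Y)$ we set
\begin{gather*}
\cE(z,\eta)=E(m^X,\eta^X)+E(m^Y,\eta^Y),\qquad
\cS(z,\eta)=\sigma^XS(m^X,\eta^X)+\sigma^YS(m^Y,\eta^Y),\\
\cF(z,a,b,\eta)=F^X(m^X,a,\eta^X)+F^Y(m^Y,b,\eta^Y),
\end{gather*}
where $F^i$ is built with the flux $f^i$. We then define
$$
H^\pm(z,t,\eta)=\pm\cS(z,\eta)+\inf_{b\in\tilde\cB}\sup_{a\in\tilde\cA}\big\{\mp\cF(z,a,b,\eta)-\ell(z,t,a,b)\big\}.
$$
By Lemma \ref{lem:basic}(ii), if $z\in H^1\times H^1$ then $H^\pm$ is exactly the Hamiltonian of \eqref{eq:HJI}, evaluated on the differential of $\pm\cE(\cdot,\eta)$.

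\begin{definition}\label{def:viscosity}
An upper semicontinuous $u:\cM\to\R$ is a \emph{viscosity subsolution} of \eqref{eq:HJI} if, for every $\phi\in C^1([0,T])$ and every pair of entropies $\eta$,
$$
-\phi'(t)+H^+(z,t,\eta)\le0
$$
whenever $t<T$ and $u-\phi-\cE(\cdot,\eta)$ has a local maximum at $(z,t)$ relative to $\cM$. A lower semicontinuous $u:\cM\to\R$ is a \emph{viscosity supersolution} if, for all such $\phi$ and $\eta$,
$$
-\phi'(t)+H^-(z,t,\eta)\ge0
$$
whenever $t<T$ and $u-\phi+\cE(\cdot,\eta)$ has a local minimum at $(z,t)$ relative to $\cM$. A \emph{viscosity solution} is a function which is both.
\end{definition}

Each inequality forces $\cS(z,\eta)<\infty$. Thus a density with positive viscosity belongs to $H^1$ at every contact point, while no regularity is required of a density with zero viscosity.

\begin{theorem}\label{thm:existence}
Assume (H1), (H3) and (H4), and let $\cM$ be invariant. Then $\uV$ is a viscosity solution of \eqref{eq:HJI}, and $\uV(\cdot,T)=\psi$.
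\end{theorem}

\begin{proof}
The final condition is clear. Adding the inequalities \eqref{eq:entropy} for the two masses gives
\begin{equation}\label{eq:pair}
\cE(z(\tau),\eta)-\cE(z,\eta)\le\int_t^\tau\big(\cF(z(s),\alpha(s),\beta(s),\eta)-\cS(z(s),\eta)\big)ds.
\end{equation}
By \eqref{eq:time}, $z(s)\to z$ as $s\to t$, uniformly in the controls.

\emph{Subsolution.} Let $\varphi=\phi+\cE(\cdot,\eta)$, and let $\uV-\varphi$ have a local maximum at $(z,t)$, with $t<T$. Suppose that $-\phi'(t)+H^+(z,t,\eta)\in\,]0,+\infty]$. Then there are real numbers $S_0<\cS(z,\eta)$ and $\vartheta>0$ such that every $b\in\tilde\cB$ admits some $a\in\tilde\cA$ with
\begin{equation}\label{eq:selection}
-\phi'(t)+S_0-\cF(z,a,b,\eta)-\ell(z,t,a,b)>2\vartheta.
\end{equation}
For fixed $a$, the set of $b$ satisfying \eqref{eq:selection} is open. By separability, countably many of these sets, corresponding to $a_1,a_2,\dots$, cover $\tilde\cB$. Let $\hat a(b)$ be the first $a_k$ satisfying \eqref{eq:selection}. The map $\hat a$ is Borel, so $\gamma[\beta](s)=\hat a(\beta(s))$ defines a strategy in $\Gamma(t)$.

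By Lemma \ref{lem:basic}(i) and (H4), there is $\tau>t$ such that, for all $\beta$ and all $s\in[t,\tau]$, the point $(z(s),s)$ lies in the neighborhood where the maximum holds, $\cS(z(s),\eta)\ge S_0$, and
$$
-\phi'(s)+S_0-\cF(z(s),\gamma[\beta](s),\beta(s),\eta)-\ell(z(s),s,\gamma[\beta](s),\beta(s))\ge\vartheta.
$$
Using \eqref{eq:pair}, we find for every $\beta$
$$
\uV(z(\tau),\tau)-\uV(z,t)\le\varphi(z(\tau),\tau)-\varphi(z,t)\le-\int_t^\tau\ell\,ds-\vartheta(\tau-t).
$$
This contradicts \eqref{eq:dpp}.

\emph{Supersolution.} Let $\varphi=\phi-\cE(\cdot,\eta)$, and let $\uV-\varphi$ have a local minimum at $(z,t)$, with $t<T$. If the required inequality fails, there are real numbers $S_0<\cS(z,\eta)$ and $\vartheta>0$, and $b\in\tilde\cB$, such that
$$
-\phi'(t)-S_0+\cF(z,a,b,\eta)-\ell(z,t,a,b)<-2\vartheta\qquad\text{for all }a\in\tilde\cA.
$$
Take $\beta\equiv b$. As before, there is $\tau>t$ such that, for every $\alpha\in\cA(t)$,
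$$
\uV(z(\tau),\tau)-\uV(z,t)\ge\int_t^\tau(\phi'+S_0-\cF)\,ds\ge-\int_t^\tau\ell\,ds+\vartheta(\tau-t).
$$
Choosing $\alpha=\gamma[\beta]$ for an arbitrary $\gamma\in\Gamma(t)$, we again contradict \eqref{eq:dpp}.
\end{proof}

We come to the main result. Its first assertion does not require invariance.

\begin{theorem}\label{thm:comparison}
Assume (H1), (H3) and (H4). Let $u_1$ be a viscosity subsolution and $u_2$ a viscosity supersolution of \eqref{eq:HJI} in $\cM$. If $u_1(\cdot,T)\le u_2(\cdot,T)$ on $\cM(T)$, then $u_1\le u_2$ in $\cM$. Consequently, if $\cM$ is invariant, $\uV$ is the unique viscosity solution with final datum $\psi$.
\end{theorem}

\begin{proof}
Suppose that $u_1>u_2$ somewhere. Then, for some $\lambda>0$,
$$
G:=\max_\cM\big(u_1-u_2-\lambda(T-t)\big)>0.
$$

\emph{Step 1: the penalization.} The densities occurring in points of $\cM$ form a compact subset of $Z_R$. Given $\ep\in\,]0,1[$, we can therefore choose first $N$ and then $\delta$ so that all of them satisfy
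\begin{equation}\label{eq:choice}
\Phi_N(m,m)+N^{-p}+(1+C_N)\kappa_\delta(m)\le\ep^2,
\end{equation}
where $C_N$ is the constant in Lemma \ref{lem:doubling}(i). For pairs $z,z'$, let $\Phi_N(z,z')$ and $\Phi_{N,\delta}(z,z')$ be the sums over the two populations, and let $\eta[z]=(\eta[m^X],\eta[m^Y])$. By \eqref{eq:triangle} and \eqref{eq:delta},
\begin{equation}\label{eq:close}
\big|\Phi_{N,\delta}(z,z')-\|z-z'\|\big|\le4\ep^2,\qquad\Phi_N(z,z')\le\Phi_{N,\delta}(z,z')+4\ep^2.
\end{equation}
The upper semicontinuous function
$$
\Psi(z,t,z',t')=u_1(z,t)-u_2(z',t')-\lambda(T-t)-\frac{\Phi_{N,\delta}(z,z')+|t-t'|^2}\ep
$$
has a maximum on $\cM\times\cM$, at a point $(z_1,t_1,z_2,t_2)$ depending on $\ep$. Let $\Pi_\ep\ge0$ be the value of the fraction at this point. Evaluating $\Psi$ on the diagonal, we get
\begin{equation}\label{eq:maximum}
G-4\ep+\Pi_\ep\le u_1(z_1,t_1)-u_2(z_2,t_2)-\lambda(T-t_1).
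\end{equation}
The right-hand side is bounded above, so $\Pi_\ep$ is bounded. By \eqref{eq:close}, $\|z_1-z_2\|+|t_1-t_2|\to0$ as $\ep\to0$. Along a sequence $\ep\to0$, both points converge to some $(\bar z,\bar t)\in\cM$. By \eqref{eq:maximum} and semicontinuity,
$$
G+\limsup\Pi_\ep\le u_1(\bar z,\bar t)-u_2(\bar z,\bar t)-\lambda(T-\bar t)\le G.
$$
Hence $\Pi_\ep\to0$. Since $G>0$, we also have $\bar t<T$, and so $t_1,t_2<T$ for small $\ep$ in the sequence.

\emph{Step 2: the viscosity inequalities.} Freeze $(z',t')=(z_2,t_2)$ in $\Psi$. By \eqref{eq:partial}, we can test $u_1$ at $(z_1,t_1)$ with the entropies $\eta[z_2]/\ep$ and with $\phi(t)=\lambda(T-t)+|t-t_2|^2/\ep$. Likewise, we can test $u_2$ at $(z_2,t_2)$ with $\eta[z_1]/\ep$ and $\phi(t)=-|t_1-t|^2/\ep$. We obtain
$$
\lambda-\frac{2(t_1-t_2)}\ep+H^+\Big(z_1,t_1,\frac{\eta[z_2]}\ep\Big)\le0\le-\frac{2(t_1-t_2)}\ep+H^-\Big(z_2,t_2,\frac{\eta[z_1]}\ep\Big).
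$$
In particular, both Hamiltonians are finite. The functionals $\cF$ and $\cS$ are positively homogeneous in $\eta$, and a difference of two inf-sups is at most the supremum of the differences. Therefore
\begin{align*}
\lambda\le{}&-\frac1\ep\big(\cS(z_1,\eta[z_2])+\cS(z_2,\eta[z_1])\big)\\
&+\frac1\ep\sup_{a,b}\big(\cF(z_1,a,b,\eta[z_2])+\cF(z_2,a,b,\eta[z_1])\big)+\omega(\|z_1-z_2\|+|t_1-t_2|).
\end{align*}
The first term is nonpositive by Lemma \ref{lem:doubling}(ii). By Lemma \ref{lem:doubling}(i), \eqref{eq:choice} and \eqref{eq:close}, the second is at most
$$
\frac C\ep\big(\Phi_N(z_1,z_2)+\ep^2\big)\le C(\Pi_\ep+\ep),
$$
with $C$ independent of $N$, $\delta$ and $\ep$. Letting $\ep\to0$ along the sequence gives $\lambda\le0$, a contradiction. The last assertion follows from Theorem \ref{thm:existence}.
\end{proof}

\begin{remark}
The function $-\overline V$ is the lower value of the game in which the populations are exchanged and the costs change sign. Hence, on an invariant set, $\overline V$ is the unique viscosity solution with final datum $\psi$ of \eqref{eq:HJI} with $\sup_a\inf_b$ in place of $\inf_b\sup_a$. If $\ell=\ell_1(z,t,a)+\ell_2(z,t,b)$, the two equations coincide and the game has a value.
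\end{remark}

\begin{remark}\label{rem:contains}
Theorem \ref{thm:comparison} contains \cite[Theorem 3.2]{BCM}. Take $f^i(r)=r$, $\sigma^i=0$, $p=2$, and the control sets of \cite{BCM} with the $L^2$ distance. Their domain is compact in $H^1\times H^1\times[0,T]$, and its densities are uniformly bounded and supported in a fixed ball. On it the $L^1$, $L^2$ and $H^1$ distances are uniformly equivalent, so (H4) holds. Our test functions are of class $C^1$ on $L^2\times L^2\times[0,T]$, and on them $H^\pm$ agrees with the Hamiltonian of \cite{BCM}. Thus sub- and supersolutions in the sense of \cite{BCM} are also sub- and supersolutions in the sense of Definition \ref{def:viscosity}.
\end{remark}

\section{The vanishing viscosity limit}\label{sec:vanishing}

Write $\sigma=(\sigma^X,\sigma^Y)$ and $|\sigma|=\max\{\sigma^X,\sigma^Y\}$. For $f^i(r)=r$ and $\sigma^X=\sigma^Y>0$, equation \eqref{eq:HJI} is the second of the two parabolic Isaacs equations proposed in \cite[Section 5]{BCM}. It is suggested there that a uniform limit of its solutions, if it exists, solves the inviscid equation. The next theorem shows that the limit exists and identifies it. The rate comes from balancing the scale of the kernel against the viscosity, as in Kuznetsov's method \cite{Ku}.

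\begin{theorem}\label{thm:vanishing}
Assume (H1), (H3) and (H4), and let $\cM$ be invariant for every $\sigma\in[0,1]^2$, as is the case for \eqref{eq:domain}. Let $V_\sigma$ be the viscosity solution of \eqref{eq:HJI} with final datum $\psi$. Then $V_\sigma\to V_0$ uniformly on $\cM$ as $\sigma\to0$. If $\omega(r)=L_0r$ and $m^X,m^Y\in BV(\R^d)$, then, for $(z,t)\in\cM$ and $0<|\sigma|\le e^{-2}$,
\begin{equation}\label{eq:rate}
|V_\sigma(z,t)-V_0(z,t)|\le CL_0\,\frac{1+{\rm TV}(m^X)+{\rm TV}(m^Y)}{\big|\log|\sigma|\big|^p}.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:comparison}, $V_\sigma$ is the lower value. Controls and strategies do not depend on $\sigma$, so it suffices to compare the costs of the same pair of controls. Choose $N=\frac12|\log|\sigma||$, so that $|\sigma|e^N=e^{-N}\le CN^{-p}$. By \eqref{eq:viscosities},
$$
|V_\sigma(z,t)-V_0(z,t)|\le(T+1)\,\omega\big(C(\Phi_N(z,z)+N^{-p})\big).
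$$
The right-hand side tends to $0$ uniformly on $\cM$. If $m\in BV$, then \eqref{eq:kernel} gives $\Phi_N(m,m)\le CN^{-p-1}{\rm TV}(m)$, and \eqref{eq:rate} follows.
\end{proof}

\section{An example on the optimality of the rate}\label{sec:example}

The order in \eqref{eq:rate} is already attained when the flux is linear and only one population acts. Let $d\ge2$, $f^X(r)=f^Y(r)=r$, $\sigma^X=\sigma^Y=\sigma$, $\tilde\cB=\{0\}$, $\ell=0$ and $\psi(z)=\|m^X\|_2^2$. This cost is Lipschitz on $Z_R\times Z_R$. Let $\tilde\cA$ be the set of divergence-free $a\in C_c^\infty(\R^d,\R^d)$ with $\|a\|_\infty+\|a\|_p+\|\nabla a\|_p\le M$, endowed with the $L^p$ distance. For $p=2$ these controls are admissible in \cite{BCM}.

\begin{proposition}\label{prop:sharp}
There are a bounded, compactly supported density $\bar m\in BV(\R^d)$ and $c>0$ such that, for $z=(\bar m,0)$ and all sufficiently small $\sigma>0$,
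$$
V_0(z,0)-V_\sigma(z,0)\ge c\,|\log\sigma|^{-p}.
$$
\end{proposition}

We use the mixing flow of Alberti, Crippa and Mazzucato \cite{ACM}, in the form given in \cite[Theorem 4.1]{BDL}. Concatenating in time the pairs $(\rho_n,v_n)$ of that statement, one obtains $\rho(y,\tau)$ and $v(y,\tau)$, for $y\in\R^2$ and $\tau\ge0$, with the following properties. Both are smooth on each strip $n\le\tau<n+1$ and supported in a fixed compact subset of $]0,1[^2$, and $\rho$ is continuous. Moreover,
$$
\div v=0,\quad\rho_\tau+v\cdot\nabla\rho=0,\quad|v|+|\nabla v|\le C,\quad|\rho|\le10,\quad|\nabla\rho|\le C5^\tau,\quad\|\rho(\tau)\|_2=1.
$$
Finally, for $n\le\tau<n+1$, the function $\rho(\tau)$ has zero mean on each square of the grid of side $1/(2\cdot5^n)$. Gluing rescaled copies of a mixing flow is the method of \cite{ACM2,BN1}, and the dissipation argument below adapts \cite{DEIJ}.

\begin{proof}
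\emph{The initial datum.} For $k\ge1$ set
$$
\lambda_k=2^k,\qquad r_k=\lambda_k^{-\mu},\qquad n_k=\lceil\lambda_k^{2\mu-p}\rceil,\qquad\text{where }\mu=\max\{1,p/2\}<p.
$$
Then $\lambda_k^{-p}\le n_kr_k^2\le2\lambda_k^{-p}$ and $\sum_kn_kr_k<\infty$. So we can place disjoint squares $y_{k,j}+r_k\,]0,1[^2$, for $k\ge1$ and $1\le j\le n_k$, in a bounded region of the plane.

Write $x=(y,y')\in\R^2\times\R^{d-2}$. Take $\chi,\tilde\chi\in C_c^\infty(\R^{d-2},[0,1])$ with $\chi\not\equiv0$ and $\tilde\chi=1$ on the support of $\chi$; if $d=2$, both are the constant $1$. Define
$$
w_k(x,\tau)=\chi(y')\sum_j\rho\Big(\frac{y-y_{k,j}}{r_k},\tau\Big),\qquad
a_k(x,\tau)=r_k\tilde\chi(y')\sum_j\Big(v\Big(\frac{y-y_{k,j}}{r_k},\tau\Big),0\Big).
$$
Then $\div a_k=0$ and $\partial_\tau w_k+a_k\cdot\nabla w_k=0$. We have $\|a_k\|_\infty\le Cr_k$ and $\|a_k\|_{W^{1,p}}\le C(n_kr_k^2)^{1/p}$. Hence there is $c_0>0$ such that $c_0\lambda_ka_k(\tau)\in\tilde\cA$ for all $k$ and $\tau$.

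The number $A_k=\|w_k(\tau)\|_2^2$ does not depend on $\tau$ and is comparable to $\lambda_k^{-p}$. The bound on $\nabla\rho$, and Poincar\'e's inequality on the squares of the rescaled grids, give
\begin{equation}\label{eq:balanced}
\|\nabla w_k(\tau)\|_2\le C\sqrt{A_k}\,\frac{5^\tau}{r_k},\qquad
|\langle w_k(\tau),g\rangle|\le C\sqrt{A_k}\,\frac{r_k}{5^\tau}\|\nabla g\|_2\quad\text{for }g\in H^1(\R^d).
\end{equation}
Let $B$ be a ball containing all the supports, and set
$$
\bar m=10\cdot\mathbf 1_B+\sum_kw_k(\cdot,0).
$$
Then $0\le\bar m\le20$, and $\bar m\in BV$ because $\|\nabla w_k(0)\|_1\le Cn_kr_k$.

\emph{The inviscid value.} A bounded integrable solution of the linear continuity equation, with a bounded divergence-free field in $L^1(0,T;W^{1,p})$, has constant $L^2$ norm \cite{DL}. Hence $V_0(z,0)=\|\bar m\|_2^2$.

\emph{The viscous value.} Let $k$ be the least index with $c_0\lambda_kT/2\ge\log_5(\sigma^{-1/2})$. For small $\sigma$ we have $\lambda_k\le C|\log\sigma|$, and so $r_k\ge\sqrt\sigma$. Put
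$$
\tau(s)=\min\big\{c_0\lambda_ks,\ \log_5(r_k/\sqrt\sigma)\big\},\qquad
\alpha(s)=\tau'(s)a_k(\tau(s)),\qquad w(s)=w_k(\tau(s)).
$$
Then $\alpha\in\cA(0)$, and $r_k5^{-\tau(s)}\ge\sqrt\sigma$ with equality for $s\ge T/2$. Let $m$ solve \eqref{eq:state} with control $\alpha$, viscosity $\sigma$ and $m(0)=\bar m$. Set
$$
D=\sigma\int_0^T\|\nabla m\|_2^2\,ds,\qquad I(s)=\langle m(s),w(s)\rangle.
$$
Since $w_k(0)$ has zero mean and the squares are disjoint, $I(0)=A_k$. Since $w$ is transported by $\alpha$, we have $I'=-\sigma\langle\nabla m,\nabla w\rangle$. The first inequality in \eqref{eq:balanced} then gives $|I(s)-A_k|\le C\sqrt{A_kD}$ on $[0,T]$. The second gives $|I(s)|\le C\sqrt{A_k\sigma}\,\|\nabla m(s)\|_2$ for a.e.\ $s\ge T/2$. Averaging over $[T/2,T]$, we find $A_k\le C\sqrt{A_kD}$. Therefore $D\ge A_k/C\ge c|\log\sigma|^{-p}$, and the energy identity yields
$$
V_\sigma(z,0)\le\|m(T)\|_2^2=\|\bar m\|_2^2-2D\le V_0(z,0)-c|\log\sigma|^{-p}.
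$$
This proves the proposition.
\end{proof}

\end{document}
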